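\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A two-sided finite sample analysis of interpolation in the ridge function model with an arbitrary parameter set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of overparametrised learning depends on knowing when a model can fit its data exactly, and how far from the truth it must go to do so. For convex models and Gaussian designs, the answer is given by the Gaussian width $w$, through Gordon's escape theorem and its converse. For non-convex models this converse is false. We prove the converse that holds for every closed subset $S$ of the sphere. Up to an absolute constant factor, the codimension at which a random subspace stops meeting $S$ is the least $k$ for which $S$ can be covered by sets $S_j$ with $\sum_j(w(S_j)/\sqrt k)^k\le1$. In the ridge function model with an arbitrary parameter set, this determines the interpolation threshold, the distance from the true parameter to the interpolators and the least norm of an interpolator, each up to a constant factor in the sample size. We deduce a benign overfitting bound for homogeneous non-convex penalties, and a necessary and sufficient sample size for exact recovery by any penalty. No convexity, smoothness or connectedness is assumed.
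\end{abstract}

\section{Introduction}

Large models often fit noisy data exactly and still predict well \cite{belkin}. This is now well understood for least norm interpolation in linear regression, first for the Euclidean norm \cite{bllt} and then for other norms \cite{kzss,kur,barzilai,alss}. The existence of an interpolator of small norm is established there by an explicit formula or by convex geometry. Non-linear parametrisations take these tools away. Even for a network with linear activations, weight decay can induce a non-convex penalty on the predictor \cite{gunasekar}.

Caron and Chr\'etien \cite{cc} approached non-linear models by asking how far the true parameter is from the set of empirical risk minimisers. They consider the ridge function model
\begin{align}
Y_i=f(X_i^\top\theta^*)+\varepsilon_i,\qquad i=1,\dots,n,\label{model}
\end{align}
with $f$ monotonic, and the minimisation of the empirical risk over a set $\Theta\subset\R^p$. For $\Theta=\R^p$ and $p$ large compared with $n$, they use Neuberger's continuous Newton method \cite{neuberger} to bound this distance by a multiple of $\sqrt{n/p}$. Their conclusion asks about richer models and about penalisation.

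In this paper we determine this distance, for Gaussian designs, when $\Theta$ is arbitrary. It may be a set of sparse vectors or low rank tensors, the range of a generative network, or a sublevel set of any penalty. The problem reduces to a basic question of high dimensional geometry:
\begin{center}
\emph{For which $n$ does a random subspace of codimension $n$ meet a given subset $S$ of the sphere?}
\end{center}
Two obstructions are classical. The subspace is unlikely to meet $S$ when $n$ is well above the squared Gaussian width of $S$ \cite{gordon}. It almost surely misses $S$ when $n$ exceeds the Hausdorff dimension of $S$. The first bound is sharp for convex sets \cite{almt}, but in general both can be wrong by an arbitrarily large factor.

Our main result identifies the threshold for every $S$, up to an absolute constant. It says that there is only one obstruction: cut $S$ into pieces, bound the probability of meeting each piece by means of its width, and add up. Whenever this fails, an exact solution exists with high probability once $n$ is divided by a constant. Section \ref{sec:dist} states this result and applies it to the distance problem. Section \ref{sec:gen} applies it to least norm interpolators. The proofs are in the appendix.

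\section{Distance from the true parameter to the interpolators of an arbitrary model}\label{sec:dist}

\subsection{Statistical model}

\begin{assump}\label{as1}
The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, where $X=AZ$, the matrix $A\in\R^{p\times p}$ is arbitrary and $Z$ is standard Gaussian. The conditional law of $Y$ given $Z$ depends only on $X^\top\theta^*$.
\end{assump}

\begin{assump}\label{as2}
The function $f$ is strictly monotonic, $Y\in f(\R)$ almost surely, and $U=f^{-1}(Y)$ has a finite fourth moment.
\end{assump}

The noise may thus be added after the link, as in \eqref{model}, or before it. The best linear predictor of $U$ is $X^\top\bar\theta$, where \cite{brillinger}
\[
\bar\theta=\beta\theta^*,\qquad \beta=\E[U\,X^\top\theta^*]\big/\E[(X^\top\theta^*)^2],
\]
and we take $\beta=1$ if $A^\top\theta^*=0$. We have $\beta=1$ when the noise is conditionally centred and either is added before the link or $f$ is affine. Set
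\[
\sigma^2=\E(U-X^\top\bar\theta)^2,\qquad \xi=(U-X^\top\bar\theta)/\sigma,\qquad \kappa=\E\xi^4 .
\]
We suppose that $\sigma>0$, except in Theorem \ref{th:noiseless}. The set of interpolators in $\Theta$ is
\[
\mathcal I_n(\Theta)=\{\theta\in\Theta:\ f(X_i^\top\theta)=Y_i\text{ for }i=1,\dots,n\}.
\]
When it is not empty, it is the set of empirical risk minimisers for every non-negative loss that vanishes exactly at zero. We map parameters to the unit sphere of $\R^{p+1}$ by
\[
\psi(\theta)=\frac{(A^\top(\theta-\bar\theta),\ \sigma)}{\sqrt{\|A^\top(\theta-\bar\theta)\|^2+\sigma^2}} .
\]

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean and $B(x,r)$ is a closed ball. The Gaussian width of a bounded set is $w(S)=\E\sup_{t\in S}\ip gt$, with $g$ standard Gaussian and $w(\emptyset)=0$. A standard Gaussian matrix has independent $N(0,1)$ entries. The letters $C,c$ denote positive absolute constants, which may change from line to line.

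\subsection{Interpolation via the width dimension}

\begin{defi}
Let $k\ge1$ be real. A compact set $S\subset\R^N$ is \emph{$k$-small} if it has a finite or countable cover $(S_j)$ such that
\begin{align}
\sum_j\left(\frac{w(S_j)}{\sqrt k}\right)^{k}\le1.\label{small}
\end{align}
Its \emph{width dimension} $d(S)$ is the infimum of such $k$. If $S$ is a countable union of compact sets ($\sigma$-compact), then $d(S)$ is the supremum of $d$ over the compact subsets of $S$.
\end{defi}

Every term in \eqref{small} is at most one, so a $k$-small set is $k'$-small for all $k'\ge k$. Our main result consists of the next two theorems, and the substance is in the second. In both, $S$ is any $\sigma$-compact subset of the unit sphere of $\R^N$, and $G$ is an $n\times N$ standard Gaussian matrix with $n\ge1$. They are proved in Appendix \ref{app:main}.

\begin{theo}[Underparametrised setting]\label{th:under}
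If $n\ge C\,d(S)$, then $\PP(\ker G\cap S\neq\emptyset)\le2^{-n}$.
\end{theo}

\begin{theo}[Overparametrised setting]\label{th:over}
If $n\le d(S)/C$, then $\PP(\ker G\cap S\neq\emptyset)\ge1-1/d(S)$.
\end{theo}

The following rules help to evaluate $d$. They are proved in Appendix \ref{app:stat}, together with the remaining results of this section.

\begin{prop}\label{pr:rules}
Let $S$ be compact.
\begin{enumerate}
\item[(i)] We have $d(S)\le\max\{1,w(S)^2\}$ and $d(S)\le\max\{1,\dim_H S\}$.
\item[(ii)] If $\phi$ is an $L$-Lipschitz map from $S$ to a Euclidean space, with $L\ge1$, then $d(\phi(S))\le L^2d(S)$.
\item[(iii)] If $S$ carries a probability measure $\mu$ with $\mu(B(x,r))\le(Kr)^a$ for all $x$ and $r$, where $K\ge1$ and $a>0$, then $d(S)\ge ca/K^2$.
\end{enumerate}
\end{prop}

In the ridge function model, the two theorems locate the minimum of any function over the interpolators.

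\begin{theo}\label{th:dist}
Let Assumptions \ref{as1} and \ref{as2} hold. Let $\Theta\subset\R^p$ be $\sigma$-compact and let $\Phi:\Theta\to\R$ be lower semicontinuous. With $\inf\emptyset=+\infty$, define
\[
b(k)=\inf\big\{b\in\R:\ d\big(\psi(\{\theta\in\Theta:\Phi(\theta)\le b\})\big)\ge k\big\}.
\]
Then, with probability at least $1-C\kappa/n$,
\[
b(n/C)\ \le\ \inf_{\theta\in\mathcal I_n(\Theta)}\Phi(\theta)\ \le\ b(Cn).
\]
\end{theo}

With $\Phi=0$, this says that the interpolation threshold of the model is of order $d(\psi(\Theta))$. With $\Phi(\theta)=\|A^\top(\theta-\theta^*)\|$, it gives the distance studied in \cite{cc}, and the lower bound applies to every interpolating estimator. The opposite of this function gives the error of the worst interpolator in $\Theta$. Taking a penalty for $\Phi$ gives the least penalty of an interpolator.

\begin{rem}
Let $S$ consist of the unit vectors within distance $\eta\le1/N$ of $\{\pm N^{-1/2}\}^N$. Both $w(S)^2$ and $\dim_HS$ are of order $N$. The obvious cover by $2^N$ balls, each of width at most $\sqrt\eta$, gives $d(S)\le\max\{1,2N/\log(1/\eta)\}$. The two classical bounds can therefore fail together by any factor.
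\end{rem}

\begin{rem}
Approximate interpolation is a special case. Let $S_\delta$ be the radial projection of $S\times\delta B$ onto the sphere, where $B$ is the unit ball of $\R^{4n}$. With probability $1-2e^{-cn}$, the singular values of an $n\times4n$ standard Gaussian matrix lie in $[\sqrt n/2,4\sqrt n]$. Hence, with high probability, $\inf_{t\in S}\|Gt\|/\sqrt n$ is at most $4\delta$ if $d(S_\delta)\ge Cn$, and at least $\delta/2$ if $d(S_\delta)\le n/C$.
\end{rem}

\subsection{The case of bi-Lipschitz models}

The order of magnitude found in \cite{cc} is exact, and it holds for parametrisations that need not be differentiable.

\begin{cor}\label{co:bilip}
Let Assumptions \ref{as1} and \ref{as2} hold. Let $\Theta=\phi(\R^{p_0})$, where $\phi$ is continuous, $\phi(0)=\theta^*$ and
\[
\|v-v'\|\le\|A^\top(\phi(v)-\phi(v'))\|\le L\|v-v'\|\qquad\text{for all }v,v'.
\]
Assume that $\|A^\top(\bar\theta-\theta^*)\|\le L\sigma$. There is $C_L$, depending only on $L$, such that for $n\le p_0/C_L$, with probability at least $1-C\kappa/n$,
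\[
C_L^{-1}\sigma\sqrt{n/p_0}\ \le\ \inf_{\theta\in\mathcal I_n(\Theta)}\|A^\top(\theta-\theta^*)\|\ \le\ C_L\,\sigma\sqrt{n/p_0}.
\]
\end{cor}

\subsection{Discussion of the results}

For spherically convex $S$, the threshold is known with the sharp constant \cite{gordon,almt}. For linear models, the error of the best interpolator was studied in \cite{muthukumar}. Exact solutions have also been constructed for particular non-convex models, such as systems of random homogeneous polynomials \cite{ms}.

For general sets, the classical theory bounds hitting probabilities from below by a capacity and from above by a Hausdorff measure \cite{mattila,blx}. Its constants depend on the dimensions, so it is suited to deciding whether the probability is positive. A small spherical cap has full dimension, and it is nevertheless missed with high probability long before $n$ reaches that dimension. To our knowledge, no characterisation of the threshold for all sets was known.

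The form of our result is inspired by the Kahn--Kalai conjecture and Talagrand's ``explicitly small'' sets \cite{kk,talagrand,pp}, where a threshold is compared with the best union bound. No logarithmic factor is lost here, and the proof is different. One consequence, by Proposition \ref{pr:rules}(ii), is a comparison principle: mapping $S$ into a sphere by a contraction cannot increase its threshold by more than a constant factor.

The proof of Theorem \ref{th:over} has two steps.
\begin{itemize}
\item We project $S$ to $\R^m$, with $m$ of order $d(S)$, and show that the image carries a measure of dimension $cm$ with absolute constants. Since $S$ has no tangent directions, Newton's method is not available. We find instead a descent direction for an energy on the convex set of random measures on $S$. This step uses the hash functions of \cite{datar}, together with hypercontractivity in the spirit of \cite{mnp}.
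\item We impose the $n$ equations one at a time, as is done for perceptron models \cite{ns}, and follow the energy of the sliced measure as in \cite{mattila}. Before each equation we remove correlations by an exponential tilt, an idea from mean-field theory \cite{eldan}. Each slice is controlled by separating low and high degrees, as in \cite{kr}.
\end{itemize}

\section{Generalisation of least norm interpolators for non-convex penalties}\label{sec:gen}

\subsection{Main results}

As is usual for benign overfitting, we split the features into two blocks. Let $A=\mathrm{diag}(A_1,A_2)$, where $A_1$ is invertible and of size at most $k$, and let $\theta^*=(\theta_1^*,0)$. Consider
\begin{align}
\hat\theta\in\mathop{\rm argmin}_{\theta\in\mathcal I_n(\R^p)}\ P(\theta_1)+\Omega(\theta_2)^q .\label{mni}
\end{align}
Here $q>0$ and $P\ge0$ is any function. The function $\Omega$ takes values in $[0,\infty]$, is positively homogeneous of degree one, and has a non-empty compact unit ball $\{\Omega\le1\}$. This includes the $\ell_q$ and Schatten quasi-norms induced by weight decay in deep linear networks. Put
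\[
T=\{A_2^\top\theta_2:\Omega(\theta_2)\le1\},\qquad \varrho=\max_{t\in T}\|t\|,\qquad D=d(T/\varrho),
\]
where we suppose that $\varrho>0$. The number $D$ plays the role of the effective rank. The cost of the signal relative to that of the noise is measured by
\[
\epsilon=\Big(1+P^*\Big(\frac{4w(T)}{\sigma\sqrt n}\Big)^q\Big)^{1/q}-1,\qquad P^*=\sup\{P(\theta_1):\|A_1^\top(\theta_1-\bar\theta_1)\|\le\sigma\}.
\]

\begin{theo}\label{th:benign}
Let Assumptions \ref{as1} and \ref{as2} hold. If $Ck\le n\le D/C$ and $\epsilon\le1$, then with probability at least $1-C\kappa/k$ there is an interpolator of finite penalty, and every solution of \eqref{mni} satisfies
\[
\|A^\top(\hat\theta-\bar\theta)\|^2\le C\sigma^2\Big(\frac kn+\frac nD+\epsilon\Big).
\]
\end{theo}
\begin{proof}
See Appendix \ref{app:benign}.
\end{proof}

If $f$ is $L$-Lipschitz, then $|f(X_{n+1}^\top\hat\theta)-f(X_{n+1}^\top\bar\theta)|\le xL\|A^\top(\hat\theta-\bar\theta)\|$ with probability at least $1-2e^{-x^2/2}$ over a new covariate $X_{n+1}$. Overfitting is therefore benign when the bound tends to zero and $\beta=1$. In general the limit is $\beta\theta^*$, in agreement with the bias that Shamir \cite{shamir} found for non-linear links.

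Without noise, we obtain a condition that is necessary as well as sufficient, and no structure is needed.

\begin{theo}\label{th:noiseless}
Let Assumption \ref{as1} hold with $A$ invertible and $Y=f(X^\top\theta^*)$, where $f$ is strictly monotonic. Let $\Phi:\R^p\to(-\infty,\infty]$ be lower semicontinuous and finite at $\theta^*$, and let
\[
\mathcal D=\Big\{\frac{A^\top(\theta-\theta^*)}{\|A^\top(\theta-\theta^*)\|}:\ \theta\ne\theta^*,\ \Phi(\theta)\le\Phi(\theta^*)\Big\}.
\]
The probability that $\theta^*$ is the unique minimiser of $\Phi$ over $\mathcal I_n(\R^p)$ is at least $1-2^{-n}$ if $n\ge Cd(\mathcal D)$, and at most $1/d(\mathcal D)$ if $n\le d(\mathcal D)/C$.
\end{theo}
\begin{proof}
The set $\mathcal D$ is $\sigma$-compact. The event in question holds exactly when the kernel of the matrix with rows $Z_i^\top$ misses $\mathcal D$. Apply Theorems \ref{th:under} and \ref{th:over}.
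\end{proof}

\subsection{Comparison with previous results}

When $\Omega$ is a norm, bounds like that of Theorem \ref{th:benign} are known with the effective rank $w(T)^2/\varrho^2$ in place of $D$, and in sharper forms \cite{bllt,kzss}. Recent work extends the theory for norms, notably to non-Gaussian designs \cite{kur,barzilai,alss}. The uniform convergence argument of \cite{kzss} applies to non-convex sets, but their bound on the least norm uses convexity. Theorem \ref{th:over} supplies that missing bound.

The usual effective rank cannot be used without convexity. Take $A_2=I$ of size $p_2$. Let $T$ be the union of the unit ball on the first $2n$ coordinates and of the segments from $0$ to the points of $\{\pm p_2^{-1/2}\}^{p_2}$. Then $w(T)^2/\varrho^2$ is of order $p_2$. However, interpolators of finite penalty almost surely use only the first $2n$ of these coordinates, so their squared error is at least $c\sigma^2$ with high probability, whatever $p_2$ is.

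Theorem \ref{th:noiseless} extends the phase transition for convex recovery \cite{crpw,almt} to all penalties, at the price of a constant factor. For example, take $A=I$, $\Phi(\theta)=\sum_j|\theta_j|^q$ with $q<1$, and $\theta^*$ with $s\le p/4$ equal non-zero entries. Then $\mathcal D$ has full dimension and $w(\mathcal D)^2\ge cs\log(p/s)$. Yet $Cs(1+q\log(p/s))$ observations suffice for recovery \cite{cs}. Our result shows that every such improvement over Gordon's bound, for any penalty, is explained by a cover as in \eqref{small}.

\section{Conclusion and perspectives}

For Gaussian designs, the width dimension is the effective number of parameters of an arbitrary model. It governs whether the model interpolates, at what distance from the truth, and at what cost in norm.

Our constants are absolute but large, so the results do not describe the height of the double descent peak. We do not know whether the transition between Theorems \ref{th:under} and \ref{th:over} always takes place in a window of length $o(d(S))$. The proofs use the Gaussian law in an essential way. Designs with more general densities, and networks with several non-linear hidden units, remain open.

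\appendix

\section{Proofs of Theorem \ref{th:under} and Theorem \ref{th:over}}\label{app:main}

The classical facts (F1)--(F6) are stated in Appendix \ref{app:facts}.

\subsection{The underparametrised case}

\begin{lem}\label{le:piece}
For every compact subset $S$ of the sphere, $\PP(\ker G\cap S\ne\emptyset)\le(Cw(S)/\sqrt n)^n$.
\end{lem}
\begin{proof}
Let $\delta=w(S)/\sqrt n$. We may assume that $0<\delta\le1$, since a set of width zero has at most one point. By (F2), $S$ is covered by at most $e^{Cn}$ sets $S\cap B(x,\delta)$ with $x\in S$. Fix one of them. Let $\Pi$ be the projection onto $x^\perp$, and let $M$ be the supremum of $\|G\Pi t\|$ over this set. Then $M$ is independent of $Gx$, and (F1) and (F3) give $(\E M^n)^{1/n}\le C\delta\sqrt n$.

Every $t$ in the set has $\ip tx\ge1/2$, so $Gt=0$ implies $\|Gx\|\le2M$. By (F4), this has probability at most $\E(2\sqrt eM/\sqrt n)^n\le(C\delta)^n$. A union bound concludes.
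\end{proof}

For Theorem \ref{th:under} we may assume that $S$ is compact, by monotone convergence. Take a cover satisfying \eqref{small} with $k=2d(S)\le n$, and apply the lemma to the closures of the sets $S_j\cap S$. This gives
\[
\PP(\ker G\cap S\ne\emptyset)\le\big(C\sqrt{k/n}\big)^n\sum_j\big(w(S_j)/\sqrt k\big)^n\le\big(C\sqrt{k/n}\big)^n,
\]
which is at most $2^{-n}$ when $n/d(S)$ is large enough. \qed

\subsection{The overparametrised case: a measure on the projection}

\begin{prop}\label{pr:proj}
There is an absolute constant $K_0\ge1$ with the following property. Let $m\ge8$, let $S$ be a compact subset of the sphere that is not $4m$-small, and let $G$ be an $m\times N$ standard Gaussian matrix. With probability at least $1-6e^{-m}$, the set $(GS/\sqrt m)\cap B(0,6)$ carries a probability measure $\pi$ such that $\pi(B(z,r))\le(K_0r)^{m/200}$ for all $z$ and $r$.
\end{prop}

Throughout this subsection, $s_1$ is a sufficiently small absolute constant and $s_{i+1}=s_i^2$. Write $G=(G'+G'')/\sqrt2$, with $G'$ and $G''$ independent and standard Gaussian. Let $\mathcal M$ be the set of Markov kernels $\nu$ that assign to $G'$ a probability measure $\nu_{G'}$ on $S$ and satisfy
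\[
\E\,\nu_{G'}\{t:\|G't\|>4\sqrt m\}\le e^{-m}.
\]
This set is convex, and it contains the constant kernels.

\subsubsection{A technical lemma}

\begin{lem}\label{le:hash}
Let $G_0=\frac12G'+\frac{\sqrt3}2G_1$, where $G_1$ is an independent copy of $G'$. Let $t,t'$ be random points that are independent given $(G_0,G')$, with conditional laws depending only on $G_0$ and only on $G'$ respectively. Let $\mu$ be the law of $t'$, let $s\in(0,1)$, and set $\Lambda=\{x:\mu(B(x,s^6/2))\le s^m\}$. Then
\[
\PP(\|t-t'\|\le s^7,\ t'\in\Lambda)\le2^m(5s)^{m/3}.
\]
\end{lem}
\begin{proof}
Independently of everything else, draw standard Gaussian vectors $\gamma_l$ and uniform variables $\omega_l\in[0,1]$, for $l\le m$. Partition $\R^N$ into cells according to the value of
\[
\big(\lfloor\ip{\gamma_l}{x}/(2s^7)+\omega_l\rfloor\big)_{l\le m}.
\]
Two points at distance $r$ share a cell with probability $[\E(1-r|\zeta|/(2s^7))_+]^m$, where $\zeta\sim N(0,1)$. This is at least $2^{-m}$ if $r\le s^7$, and at most $(4s)^m$ if $r\ge s^6/2$.

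For a cell $Q$, put $a_Q=\PP(t\in Q)$ and $b_Q=\mu(Q\cap\Lambda)$. Apply (F5) to the $[0,1]$-valued functions $\PP(t\in Q\mid G_0)$ and $\PP(t'\in Q\cap\Lambda\mid G')$, and then use H\"older's inequality:
\[
\sum_Q\PP(t\in Q,\ t'\in Q\cap\Lambda)\le\sum_Q(a_Qb_Q)^{2/3}\le\Big(\sum_Qb_Q^2\Big)^{1/3}.
\]
On average over the partition, the left side is at least $2^{-m}$ times the probability to be bounded. By the definition of $\Lambda$, the average of $\sum_Q b_Q^2$ is at most $s^m+(4s)^m\le(5s)^m$. Jensen's inequality concludes.
\end{proof}

\subsubsection{Key lemma}

\begin{lem}\label{le:key}
Let $S$ be as in Proposition \ref{pr:proj}. For every $J\ge1$ and $\nu'\in\mathcal M$ there is $\nu\in\mathcal M$ with the following property. If $t\sim\nu_{G'}$ and $t'\sim\nu'_{G'}$ are drawn independently given $(G',G'')$, then
\[
\PP\big(\|G(t-t')\|\le s_i^8\sqrt m\big)\le s_i^{m/4},\qquad i=1,\dots,J.
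\]
\end{lem}
\begin{proof}
\emph{Step 1: a tree of heavy sets.} Let $\mu$ be the unconditional law of $t'$, and let
\[
H_i=\{x\in S:\mu(B(x,s_i^6))\ge s_i^m\}.
\]
A subset of $H_i$ with mutual distances greater than $2s_i^6$ has at most $s_i^{-m}$ points. Hence $H_i$ can be partitioned into at most $s_i^{-m}$ sets of diameter at most $4s_i^6$. Together with $S\setminus H_i$, they form a partition $\mathcal P_i$ of $S$.

For $i\le J$, a \emph{node of level $i$} is a non-empty set $P_1\cap\dots\cap P_i$ with $P_l\in\mathcal P_l$ and $P_i\subset H_i$. The nodes of level $i$ partition $H_i$ and have diameter at most $4s_i^6$. Their number is at most $\prod_{l\le i}(1+s_l^{-m})\le s_i^{-2m}$. Any two nodes are nested or disjoint.

\emph{Step 2: a subset that is wide in every node it meets.} Call a non-empty set $R\subset S$ \emph{admissible} if
\[
w(R\cap Q)>s_i\sqrt m
\]
for every $i\le J$ and every node $Q$ of level $i$ that meets $R$. Any subset of $S$ can be \emph{peeled}: as long as some node violates this condition, remove the points that lie in that node. Each node is used at most once, and the process ends with an admissible set or with the empty set.

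If peeling exhausted $S$, the removed pieces would form a cover whose sum \eqref{small}, at $k=4m$, is at most $\sum_is_i^{-2m}s_i^{4m}\le1$. This is excluded, so an admissible set exists. The width of a set is the supremum of the widths of its finite subsets, and there are finitely many nodes, so a finite admissible set exists. Let $R$ be one of least cardinality. We claim that
\begin{align}
w(R)\le\sqrt m.\label{wR}
\end{align}

Fix $t_0\in R$ and peel $R\setminus\{t_0\}$. By minimality, the process ends with the empty set. Every node $Q$ that is used contains $t_0$, by induction. Indeed, $R\cap Q$ must already have lost a point, so $Q$ contains $t_0$ or meets a previously used node $Q'\ni t_0$. In the latter case $Q\not\subset Q'$, because $Q$ still contains remaining points, and therefore $Q\supset Q'$.

Thus at most one node is used at each level, and $R=\{t_0\}\cup\bigcup_iR_i$ with $R_i\subset B(t_0,4s_i^6)$ and $w(R_i)\le s_i\sqrt m$. Summing over the non-empty $R_i$ gives \eqref{wR}:
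\[
w(R)\le\sum_i\E\Big(\max_{x\in R_i}\ip g{x-t_0}\Big)_+\le\sum_i(s_i\sqrt m+4s_i^6)\le\sqrt m .
\]

\emph{Step 3: the point $t$.} Let $u$ be uniform on the unit sphere of $\R^m$ and let $G_1$ be standard Gaussian, independent of each other and of $(G',G'',t')$. Set
\[
G_0=\tfrac12G'+\tfrac{\sqrt3}2G_1,\qquad g=G_0^\top u,\qquad t=\mathop{\rm argmax}_{x\in R}\ip gx .
\]
The vector $g$ is standard Gaussian. Let $\nu_{G'}$ be the law of $t$ given $G'$. By \eqref{wR} and (F1), $\max_{x\in R}\|G'x\|\le4\sqrt m$ with probability at least $1-e^{-2m}$. Hence $\nu\in\mathcal M$.

\emph{Step 4: collisions.} Fix $i\le J$, write $s=s_i$, and let $\mathcal C$ be the event $\|G(t-t')\|\le s^8\sqrt m$. We distinguish three cases.

(a) Suppose that $\|t-t'\|>s^7$. Since $G''$ is independent of $(G',t,t')$, (F4) shows that this part of $\mathcal C$ has probability at most $(3s)^m$.

(b) Suppose that $\|t-t'\|\le s^7$ and $t\notin H_i$. Then $\mu(B(t',s^6/2))\le\mu(B(t,s^6))<s^m$. By Lemma \ref{le:hash}, this case has probability at most $2^m(5s)^{m/3}$.

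(c) Suppose that $t\in H_i$. For every node $Q$ of level $i$ that meets $R$, fix $x_Q\in R\cap Q$. The variable $\max_{x\in R\cap Q}\ip g{x-x_Q}$ has mean greater than $s\sqrt m$ and is $4s^6$-Lipschitz in $g$. By (F1), all these variables are at least $s\sqrt m/2$, except with probability
\[
s^{-2m}\exp\big(-m/(128s^{10})\big)\le s^m.
\]
Now let $Q$ be the node of level $i$ containing $t$. The maximiser over $R$ is also the maximiser over $R\cap Q$, so outside this exceptional event
\begin{align}
\ip g{t-x_Q}\ge s\sqrt m/2.\label{steer}
\end{align}

The entrywise correlation of $G$ and $G_0$ is $\rho=1/\sqrt8$. Put $W=G-\rho\,ug^\top$. Given $u$, the matrix $W$ is Gaussian and independent of $g$, and $Wx$ has covariance $\|x\|^2(I-\rho^2uu^\top)$ for fixed $x$. The vector $t-x_Q$ is a function of $g$, with norm at most $4s^6$. Therefore
\begin{align}
\|W(t-x_Q)\|\le s^5\sqrt m,\label{Wbound}
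\end{align}
except with probability $\exp(-m(\frac1{4s}-1)^2/2)\le s^m$.

When $\mathcal C$, \eqref{steer} and \eqref{Wbound} hold, we have
\[
\big\|G(t'-x_Q)-\lambda u\big\|\le2s^5\sqrt m,\qquad\text{where }\lambda=\rho\ip g{t-x_Q}\ge s\sqrt m/6.
\]
So $u$ is within $24s^4$ of the unit vector in the direction of $G(t'-x_Q)$. But $u$ is independent of $(G,t')$. By (F4) and a union bound over the nodes, this has probability at most $s^{-2m}(Cs^4)^{m-1}\le s^m$, where we used $m\ge8$.

Altogether, $\PP(\mathcal C)\le(3s)^m+2^m(5s)^{m/3}+3s^m\le s^{m/4}$.
\end{proof}

\subsubsection{Proof of Proposition \ref{pr:proj}}

For $J\ge1$ and $\nu,\nu'\in\mathcal M$, define
\[
\mathcal E_J(\nu,\nu')=\E\iint\sum_{i\le J}s_i^{-m/5}\,\one\{\|G(t-t')\|\le s_i^8\sqrt m\}\,d\nu_{G'}(t)\,d\nu'_{G'}(t').
\]
This form is symmetric, affine in each argument, and bounded by some number $M_J$. By Lemma \ref{le:key}, for every $\nu'$ there is $\nu$ with $\mathcal E_J(\nu,\nu')\le\sum_is_i^{m/20}\le1$.

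It follows that $e_J=\inf_{\nu\in\mathcal M}\mathcal E_J(\nu,\nu)$ is at most one. Indeed, for $\tau\in(0,1)$ choose $\nu'$ with $\mathcal E_J(\nu',\nu')\le e_J+\tau^2$, and the corresponding $\nu$. Evaluating the form at $(1-\tau)\nu'+\tau\nu$ gives
\[
e_J\le(1-\tau)^2(e_J+\tau^2)+2\tau+\tau^2M_J ,
\]
and letting $\tau\to0$ yields $e_J\le1$.

Choose $\nu^J\in\mathcal M$ with $\mathcal E_J(\nu^J,\nu^J)\le2$. For $t\sim\nu^J_{G'}$ we have $\PP(\|Gt\|>6\sqrt m)\le2e^{-m}$. By Markov's inequality, there is an event $\mathcal A_J$ of probability at least $1-6e^{-m}$ on which the double integral for $\nu^J$ is at most $e^m$ and $\nu^J_{G'}\{\|Gt\|\le6\sqrt m\}\ge1/2$. On $\mathcal A_J$, let $\pi_J$ be the image of $\nu^J_{G'}$ under $G/\sqrt m$, conditioned on $B(0,6)$. For $i\le J$, every open ball $B$ of radius $s_i^8/2$ satisfies
\[
\pi_J(B)^2\le4e^ms_i^{m/5}\le s_i^{m/6}.
\]

With probability at least $1-6e^{-m}$, infinitely many $\mathcal A_J$ occur. A weak limit $\pi$ of the corresponding $\pi_J$ is carried by the compact set $(GS/\sqrt m)\cap B(0,6)$, and it satisfies the last bound for every $i$. If $s_{i+1}^8/2\le r<s_i^8/2$, then
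\[
\pi(B(z,r))\le s_i^{m/12}\le(2r)^{m/192}\le(2r)^{m/200}.
\]
Taking $K_0=2s_1^{-8}$ also covers the radii $r\ge s_1^8/2$. \qed

\subsection{The overparametrised case: slicing the measure}

In this subsection the constants $C_K$ and $c_K$ depend only on $K$.

\begin{prop}\label{pr:slice}
For every $K\ge1$ there is $a_0$ with the following property. Let $1\le n\le a/a_0$, and let $\nu$ be a probability measure on the unit sphere of $\R^m$ with $\nu(B(z,r))\le(Kr)^a$ for all $z$ and $r$. Then the kernel of an $n\times m$ standard Gaussian matrix meets the support of $\nu$ with probability at least $1-a^{-2}$.
\end{prop}

\subsubsection{One equation}

\begin{lem}\label{le:one}
Let $K\ge1$ and $a\ge C_K$. Let $\pi$ be a probability measure on the sphere and $e$ a unit vector such that
\[
\pi(B(z,r))\le(Kr)^6\ \text{ for all }z,r,\qquad \int\exp\ip vz\,d\pi(z)\le\exp\frac{\|v\|^2}{2a}\ \text{ for all }v\perp e .
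\]
Let $g$ be standard Gaussian and $\eta\in(0,1]$. With probability at least $1-a^{-4}$,
\[
\frac1{2\eta}\,\pi\{z:|\ip gz|\le\eta\}\ge\exp\big(-C_K(1+\ip ge^2)\big).
\]
\end{lem}
\begin{proof}
Write $z_\perp=z-\ip zee$. By the first assumption, the set $\{\|z_\perp\|\ge c_K\}$ has mass at least $1/2$. Let $\pi'\le2\pi$ be $\pi$ conditioned on this set. Put $v_z=z_\perp/\|z_\perp\|$, and $\rho=\ip{v_z}{v_{z'}}$ for independent $z,z'\sim\pi'$. The second assumption, applied in the direction $v_{z'}$, gives for every integer $l\ge1$
\begin{align}
\E|\rho|^l\le C_{K,l}\,a^{-l/2}.\label{rho1}
\end{align}
The points of the sphere within distance $r\le1$ of a two-dimensional subspace are covered by $C/r$ balls of radius $3r$, so their mass is at most $C_Kr^5$. The distance from $z$ to the span of $e$ and $z'$ is at most $\sqrt{1-\rho^2}$. Hence
\begin{align}
\E(1-|\rho|)^{-2}\le4\,\E(1-\rho^2)^{-2}\le C_K.\label{rho2}
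\end{align}

Condition on $\zeta=\ip ge$. Except with probability $2a^{-8}$, we have $|\zeta|\le4\sqrt{\log a}$, which we now assume. The condition $|\ip gz|\le\eta$ reads $\ip g{v_z}\in I_z$, where $I_z$ is an interval of length at least $2\eta$ contained in $[-L,L]$, with $L=(1+|\zeta|)/c_K$. Its Gaussian measure $p_z$ is at least $2\eta\varphi(L)$, where $\varphi$ is the standard Gaussian density. Thus
\[
\frac1{2\eta}\pi\{|\ip gz|\le\eta\}\ge\frac{\varphi(L)}2\,V,\qquad V=\int\frac{\one\{\ip g{v_z}\in I_z\}}{p_z}\,d\pi'(z).
\]
It suffices to show that $V\ge1/2$ with high conditional probability.

Let $h_l$ be the orthonormal Hermite polynomials, and let $\alpha_l(z)$ be the Gaussian average of $h_l$ over $I_z$. The Hermite expansion of $V$ is $1+\sum_{l\ge1}V_l$, where the $V_l$ are orthogonal and
\[
V_l=\int\alpha_l(z)h_l(\ip g{v_z})\,d\pi'(z),\qquad \E V_l^2=\E\big[\alpha_l(z)\alpha_l(z')\rho^l\big].
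\]
By (F6), $|\alpha_l(z)\alpha_l(z')|\le4\exp(L^2/2)\le a^{C_K}$, uniformly in $l$. Together with \eqref{rho1}, \eqref{rho2} and the Cauchy--Schwarz inequality, this gives
\[
\E\Big(\sum_{l>l_0}V_l\Big)^2\le a^{C_K}\,\E\frac{|\rho|^{l_0+1}}{1-|\rho|}\le C_{K,l_0}\,a^{C_K-(l_0+1)/2}\le a^{-5},
\]
for some $l_0$ depending only on $K$ and all large $a$.

For $l\le l_0$, the coefficient $|\alpha_l(z)|$ is bounded by a polynomial in $L$, hence by a polynomial in $\log a$. By \eqref{rho1}, $V'=V_1+\dots+V_{l_0}$ then satisfies $\E V'^2\le a^{-1/4}$ for large $a$. It is a polynomial of degree at most $l_0$ in $g$, so (F5) gives $\E V'^{40}\le C_Ka^{-5}$. Markov's inequality, applied to both parts, yields $\PP(V<1/2\mid\zeta)\le C_Ka^{-5}$. The lemma follows.
\end{proof}

\subsubsection{Proof of Proposition \ref{pr:slice}}

Let $g_1,\dots,g_n$ be the rows of the matrix. Fix $\eta\in(0,1]$, and define random finite measures by $\lambda_0=\nu$ and
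\[
d\lambda_j(z)=\frac1{2\eta}\one\{|\ip{g_j}z|\le\eta\}\,d\lambda_{j-1}(z).
\]
For a finite measure $\lambda$ on the sphere, set
\[
I_b(\lambda)=\iint(1-\ip z{z'}^2)^{-b/2}\,d\lambda(z)\,d\lambda(z'),\qquad M(\lambda)=\max_{h\in\R^m}\int\exp\Big(\ip hz-\frac{\|h\|^2}{2a}\Big)d\lambda(z).
\]

If $1-\ip z{z'}^2\le r^2$, then $z'$ is within $2r$ of $z$ or of $-z$. The assumption on $\nu$ therefore gives $I_{a/2}(\nu)\le C_K^a$. The density of $(\ip gz,\ip g{z'})$ is at most $(1-\ip z{z'}^2)^{-1/2}$, so $I_{a/2-j}(\lambda_j)$ is a non-negative supermartingale. Since $n\le a/4$, the maximal inequality shows that with probability at least $1-e^{-a}$,
\begin{align}
I_{a/4}(\lambda_j)\le C_K^a\label{energy}
\end{align}
for all $j\le n$. Note that \eqref{energy} implies $\lambda_j(B(z,r))^2\le C_K^a(2r)^{a/4}$.

If $\lambda_j\ne0$, let $h$ be the lexicographically first maximiser in the definition of $M(\lambda_j)$, and define the probability measure
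\[
d\pi_j(z)=\frac{\exp(\ip hz-\|h\|^2/(2a))}{M(\lambda_j)}\,d\lambda_j(z)\ \le\ \frac{e^{a/2}}{M(\lambda_j)}\,d\lambda_j(z).
\]
Let $e_j=h/\|h\|$, or a fixed unit vector if $h=0$ or $\lambda_j=0$. Comparing $h$ with $h+v$ for $v\perp e_j$ shows that $\pi_j$ satisfies the second assumption of Lemma \ref{le:one}. If \eqref{energy} holds at time $j$ and $M(\lambda_j)\ge e^{-a}$, then $\pi_j(B(z,r))\le(K_1r)^{a/8}$, with $K_1$ depending only on $K$. For $a\ge48$, the first assumption follows with $K_1$ in place of $K$.

Using the same $h$ as a candidate for $M(\lambda_{j+1})$, we conclude that in this case, with conditional probability at least $1-a^{-4}$,
\begin{align}
M(\lambda_{j+1})\ge M(\lambda_j)\exp\big(-C_{K_1}(1+\zeta_{j+1}^2)\big),\qquad\zeta_{j+1}=\ip{g_{j+1}}{e_j}.\label{step}
\end{align}
The $\zeta_j$ are independent standard Gaussian variables. If $a_0$ is large, then $C_{K_1}\sum_{j\le n}(1+\zeta_j^2)\le a$ except with probability $e^{-c_Ka}$. Since $M(\lambda_0)\ge1$, induction on \eqref{step} gives $M(\lambda_j)\ge e^{-a}$ for all $j\le n$, except with probability
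\[
e^{-a}+na^{-4}+e^{-c_Ka}\le a^{-2}.
\]
In particular $\lambda_n\neq0$, so some $z$ in the support of $\nu$ has $\max_j|\ip{g_j}z|\le\eta$. The events that such a $z$ exists decrease as $\eta\downarrow0$, and the probability bound does not depend on $\eta$. Compactness of the support concludes. \qed

\subsection{End of the proof of Theorem \ref{th:over}}

We may assume that $d(S)$ is large, since $d(S)\ge Cn$. Let $m=\lfloor d(S)/5\rfloor$, and replace $S$ by a compact subset that is not $4m$-small. Let $\widetilde G$ and $\Gamma$ be independent standard Gaussian matrices of sizes $m\times N$ and $n\times m$. Given $\Gamma$, the product $\Gamma\widetilde G$ is distributed as $(\Gamma\Gamma^\top)^{1/2}G$. Its kernel therefore has the law of $\ker G$.

Fix $\widetilde G$ for which the measure $\pi$ of Proposition \ref{pr:proj} exists. The set $\{\|z\|\ge1/(2K_0)\}$ has mass at least $1/2$. Condition $\pi$ on this set, and let $\nu$ be its image under $z\mapsto z/\|z\|$. For $r\le1$ and a unit vector $v$, the preimage of $B(v,r)$ lies within $6r$ of the segment $[0,6v]$, so it is covered by $2/r$ balls of radius $12r$. Hence $\nu(B(v,r))\le(4/r)(12K_0r)^{m/200}$.

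It follows that $\nu$ satisfies the assumption of Proposition \ref{pr:slice} with $a=m/400$ and an absolute constant $K$. By compactness, every point of its support is a positive multiple of $\widetilde Gt$ for some $t\in S$. Thus $\ker(\Gamma\widetilde G)$ meets $S$, except with probability $6e^{-m}+(400/m)^2\le1/d(S)$. \qed

\section{Proofs of Proposition \ref{pr:rules}, Theorem \ref{th:dist} and Corollary \ref{co:bilip}}\label{app:stat}

\subsection{Proof of Proposition \ref{pr:rules}}

For (i), use the cover by $S$ alone for the first bound, and $w(S_j)\le\sqrt N\,\mathrm{diam}\,S_j$ for the second. For (ii), a cover satisfying \eqref{small} is mapped by $\phi$, in view of (F3), to one that satisfies it with $L^2k$ in place of $k$.

For (iii), apply (F2) with radius $w(S_j)/\sqrt a$. It shows that $S_j$ has outer measure at most $(CKw(S_j)/\sqrt a)^a$, which is also true when $w(S_j)=0$. If \eqref{small} holds with $k\le a$, summing over $j$ gives $1\le(CK\sqrt{k/a})^a$. Hence $k\ge ca/K^2$. \qed

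\subsection{Proof of Theorem \ref{th:dist}}

We may assume that $n$ is large. A parameter $\theta$ interpolates if and only if $\psi(\theta)$ is in the kernel of the matrix with rows $(Z_i^\top,-\xi_i)$. Let $e$ be a unit vector with $A^\top\theta^*\in\R e$. In a suitable orthonormal basis this matrix is $[V\ G]$, where $V$ has rows $(\ip{Z_i}e,-\xi_i)$, and $G$ is standard Gaussian and independent of $V$. We have $\E V^\top V=nI_2$. By Chebyshev's inequality, with probability at least $1-C\kappa/n$,
\begin{align}
\tfrac n2I_2\preceq V^\top V\preceq2nI_2.\label{gram}
\end{align}

Fix a $\sigma$-compact subset $S$ of the sphere. By rotation invariance, the conditional probability that $\ker[V\ G]$ meets $S$ is a function $P_n(V^\top V)$. Moreover,
\[
P_{n'}(\Sigma')\le P_n(\Sigma)\qquad\text{whenever }n'\ge n+2\text{ and }\Sigma'\succeq\Sigma .
\]
Indeed, we can append to $V$ rows with Gram matrix $\Sigma'-\Sigma$, and to $G$ Gaussian rows, and this only shrinks the kernel.

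By (F1), except with probability $Ce^{-cn}$, the Gram matrix of a $16n\times2$ standard Gaussian matrix dominates $2nI_2$, and that of a $\lfloor n/16\rfloor\times2$ one is dominated by $\frac n2I_2$. Let $p_l$ be the probability that the kernel of an $l\times(p+1)$ standard Gaussian matrix meets $S$. Under \eqref{gram} we obtain
\[
p_{16n}-Ce^{-cn}\le P_n(V^\top V)\le p_{\lfloor n/16\rfloor}+Ce^{-cn}.
\]

Apply this, with Theorems \ref{th:under} and \ref{th:over}, to $S=\psi(\{\Phi\le b\})$. With probability at least $1-C\kappa/n$, the set $\{\Phi\le b\}$ contains an interpolator if $b>b(Cn)$, and it contains none if $b<b(n/C)$. These events are monotone in $b$, so we may let $b\downarrow b(Cn)$ and $b\uparrow b(n/C)$. \qed

\subsection{Proof of Corollary \ref{co:bilip}}

The map $x\mapsto(x,1)/\|(x,1)\|$ is $1$-Lipschitz, and it has a Lipschitz inverse on every bounded set. For $r\le\sigma$, the map $\psi\circ\phi$ therefore multiplies distances in $B(0,r)$ by factors between $c_L/\sigma$ and $L/\sigma$.

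The set $\Theta_r=\{\theta\in\Theta:\|A^\top(\theta-\theta^*)\|\le r\}$ lies between $\phi(B(0,r/L))$ and $\phi(B(0,r))$. By (F3) and Proposition \ref{pr:rules}(i), $d(\psi(\Theta_r))\le\max\{1,L^2p_0r^2/\sigma^2\}$. By Proposition \ref{pr:rules}(iii), applied to the image of the uniform measure on $B(0,r/L)$, we have $d(\psi(\Theta_r))\ge c_Lp_0r^2/\sigma^2$. Theorem \ref{th:dist} concludes. \qed

\section{Proof of Theorem \ref{th:benign}}\label{app:benign}

Each event used below has probability at least $1-C\kappa/k$.

\subsection{First part: an interpolator of small norm}

Let $r=C\sigma\sqrt{n/D}\le\sigma$ and $\Theta=\{\bar\theta_1\}\times\{\Omega\le r/\varrho\}$. The set $T/\varrho$ is the image of $\psi(\Theta)$ under a map whose Lipschitz constant is at most an absolute multiple of $\sigma/r$. Proposition \ref{pr:rules}(ii) gives $d(\psi(\Theta))\ge cr^2D/\sigma^2$. If the constant in $r$ is large, Theorem \ref{th:dist} provides an interpolator with
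\begin{align}
\Omega(\theta_2)\le r/\varrho.\label{exists}
\end{align}

\subsection{Second part: eliminating the first block}

Write $[H\ G]$ for the two blocks of the matrix with rows $Z_i^\top$, and now let $\xi=(\xi_i)_{i\le n}$. With $h=A_1^\top(\theta_1-\bar\theta_1)$ and $t=A_2^\top\theta_2$, interpolation reads $Hh+Gt=\sigma\xi$. The matrix $G$ is independent of $(H,\xi)$.

We may assume that $s_{\min}(H)\ge\sqrt n/2$, that $n/2\le\|\xi\|^2\le2n$, and that $\|H^\top\xi\|\le C\sqrt{nk}$. For the last bound, the component of $H^\top\xi$ along $A_1^\top\theta_1^*$ is centred with variance at most $2\kappa n$, and the other components are independent $N(0,\|\xi\|^2)$ given $\xi$.

Condition on such a pair $(H,\xi)$. Let $\Pi$ be the projection onto the range of $H$, and let $y=\sigma(I-\Pi)\xi$. Then $\|\Pi\xi\|\le C\sqrt k$ and $\sigma\sqrt n/2\le\|y\|\le2\sigma\sqrt n$. A vector $\theta_2$ extends to an interpolator if and only if $(I-\Pi)Gt=y$. The extension is unique and satisfies
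\begin{align}
\|h\|\le C\big(\sigma\sqrt k+\|\Pi Gt\|\big)/\sqrt n.\label{head}
\end{align}

\subsection{Third part: the least norm}

Let $F$ be the span of $y$ and of the range of $H$, and let $T'=\{t\in T:Gt\in F\}$. This set is independent of the projection of $G$ onto $F$, and $\dim F\le k+1$. Put
\[
W_1=\max_{t\in T'}\ip{Gt}y/\|y\|,\qquad W_2=\max_{t\in T'}\|Gt\|.
\]
By (F1), we may assume that $|W_1-w(T')|\le\varrho\sqrt k$ and $W_2\le W_1+4\varrho\sqrt k$. Since $w(T)\ge\varrho\sqrt D\ge\varrho\sqrt k$, we also have $W_1\le2w(T)$. By homogeneity, the least value of $\Omega(\theta_2)$ among interpolators is $v=\|y\|/W_1$. With \eqref{exists}, this gives
\[
\frac{\sigma\sqrt n}{4w(T)}\le v\le\frac r\varrho .
\]

A vector $\theta_2$ attaining $v$ can be chosen as a function of $(I-\Pi)G$, which is independent of $\Pi G$. We may therefore assume that it satisfies $\|\Pi Gt\|\le2r\sqrt k$. By \eqref{head}, its extension has $\|h\|\le\sigma$, and so its penalty is at most $P^*+v^q$. It follows that every solution of \eqref{mni} has $\Omega(\hat\theta_2)\le(1+\epsilon)v$.

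\subsection{Final step}

Let $\hat t=A_2^\top\hat\theta_2$. Then $\|\hat t\|\le2r$. Since $\hat t/\Omega(\hat\theta_2)\in T'$, we also have
\[
\|G\hat t\|\le(1+\epsilon)vW_2\le(1+\epsilon)(\|y\|+4r\sqrt k).
\]
Consequently
\[
\|\Pi G\hat t\|^2=\|G\hat t\|^2-\|y\|^2\le C\big(\epsilon\sigma^2n+\sigma r\sqrt{nk}\big)\le Cn\big(\epsilon\sigma^2+r^2+\sigma^2k/n\big).
\]
Inserting this in \eqref{head}, and adding $\|\hat t\|^2\le C\sigma^2n/D$, proves the theorem. \qed

\section{Classical Gaussian inequalities}\label{app:facts}

Let $T\subset B(0,\varrho)\subset\R^N$, let $g$ be a standard Gaussian vector, and let $G$ be an $m\times N$ standard Gaussian matrix. For (F1)--(F3), see \cite[Chapters 5, 7 and 8]{vershynin}. Fact (F4) is a volume estimate.

\begin{enumerate}
\item[(F1)] An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Lx$ with probability at most $e^{-x^2/2}$. This applies, with $L=\varrho$, to $\pm\sup_{t\in T}\ip gt$ and $\pm\sup_{t\in T}\|Gt\|$. Moreover, $\E\sup_{t\in T}\|Gt\|\le w(T)+\varrho\sqrt m$. For $m\ge N$, the singular values of $G$ are within $\sqrt N+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$.
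\item[(F2)] (Sudakov.) The set $T$ is covered by at most $\exp(Cw(T)^2/r^2)$ balls of radius $r$ centred in $T$.
\item[(F3)] (Sudakov--Fernique.) If $\phi$ is $L$-Lipschitz on $T$, then $w(\phi(T))\le Lw(T)$.
\item[(F4)] A Gaussian vector with covariance $\tau^2I_m$ lies in a given ball of radius $r\sqrt m$ with probability at most $(\sqrt e\,r/\tau)^m$. A uniform unit vector of $\R^m$ lies within distance $r$ of a given unit vector with probability at most $(Cr)^{m-1}$.
\item[(F5)] (Nelson; see \cite[Chapter 5]{janson}.) If $g_0=\frac12g+\frac{\sqrt3}2g_1$, with $g_1$ an independent copy of $g$, then $\E[F_0(g_0)F(g)]\le\|F_0\|_{L^{3/2}}\|F\|_{L^{3/2}}$. A polynomial $F$ of degree at most $l$ satisfies $\|F\|_{L^b}\le(b-1)^{l/2}\|F\|_{L^2}$ for $b\ge2$. All norms are taken under the Gaussian measure.
\item[(F6)] (Cram\'er; see \cite[22.14.17]{as}.) The orthonormal Hermite polynomials for the standard Gaussian measure satisfy $|h_l(x)|\le2e^{x^2/4}$ for all $l$ and $x$.
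\end{enumerate}

\end{document}
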